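# A complexity dichotomy for convex cost networks with gains on flows and on prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized network, the gain of an arc multiplies both the flow that the arc delivers and the price at its end node. An ad valorem tax makes the two multipliers differ. We classify the complexity of finding an approximate equilibrium of such a network. The arcs are capacitated, the supplies are price-elastic, the convex arc costs are given by an oracle, and the pairs (price gain $\alpha$, flow gain $\gamma$) come from a fixed finite set of pairs of positive rationals. If all pairs satisfy $\gamma=\alpha^{r-1}$ for one $r\ge1$, or all satisfy $\alpha=1$, then recent algorithms for contraction mappings solve the problem in polynomial time. For every other set of pairs, we prove that every randomized algorithm needs $n^{\Omega(\log n)}$ oracle calls, where $n$ counts nodes, arcs and bits of precision. Thus losses alone and taxes alone are tractable, whereas any fixed loss rate together with any fixed tax rate is not. We also show that polynomially many oracle calls suffice whenever no cycle has its two gains on opposite sides of 1.

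## 1. Introduction

Let $\mathcal G$ be a directed graph with nodes $1,\dots,N$ and $A\ge1$ arcs. Parallel arcs are allowed and loops are not. Each arc $e=(i,j)$ has a *flow gain* $\gamma_e>0$, a *price gain* $\alpha_e>0$, and a closed proper convex *cost function* $f_e$, whose conjugate we denote by $q_e$. Each node $i$ has a *supply* $s_i$ and an *elasticity* $\sigma_i>0$. Given a flow vector $x$ and a price vector $p$, the *surplus* of node $i$ is

$$g_i:=s_i-\sigma_ip_i+\sum_{e=(j,i)}\gamma_ex_e-\sum_{e=(i,j)}x_e. \tag{1}$$

We call $(x,p)$ an *$\epsilon$-equilibrium* if $|g_i|\le\epsilon$ for all $i$ and every arc $e=(i,j)$ satisfies $\epsilon$-complementary slackness ($\epsilon$-CS):

$$f_e(x_e)<\infty,\qquad f_e^-(x_e)-\epsilon\ \le\ p_i-\alpha_ep_j\ \le\ f_e^+(x_e)+\epsilon. \tag{2}$$

The superscripts denote left and right derivatives. The problem is to find an $\epsilon$-equilibrium.

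An instance has *precision* $L\ge1$ if:

- the numbers $\alpha_e,\gamma_e,\sigma_i$ lie in $[2^{-L},2^L]$, $|s_i|\le2^L$, and $2^{-L}\le\epsilon\le1$;
- each $f_e$ is $2^L$-Lipschitz on its domain, which is a closed subinterval of $[-2^L,2^L]$.

Its *size* is $N+A+L$. Everything except the costs is given explicitly. An *oracle call* names an arc $e$ and a real number, and returns the values and one-sided derivatives of $f_e$ and $q_e$ at that number. In statements about running time, we assume that the explicit data and the oracle answers used are rationals of polynomial length.

When $\alpha_e=\gamma_e$ for all $e$, (1) and (2) express the optimality conditions of the separable convex cost generalized flow problem, with a quadratic penalty on flow imbalance. Tseng and Bertsekas [19] solved the exactly constrained version by $\epsilon$-relaxation. Their bound is polynomial in $N$, $A$, the logarithm of the accuracy, and a constant $\Gamma$ determined by the gains. For linear costs, a combinatorial polynomial algorithm [20] and a strongly polynomial algorithm [5] followed.

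The analysis in [19, Prop. 3] uses the gain in two roles. Flow conservation produces a cycle whose flow gain is less than 1. The prices on that cycle can then be bounded because its price gain is also less than 1. In applications the two roles often separate. If $-p_i$ is the market price at $i$, and a fraction $t$ of the value delivered by $e$ is taxed, then $\alpha_e=(1-t)\gamma_e$. The equilibrium conditions then cease to be the optimality conditions of a flow problem [17]. The case $\gamma_e\equiv1$ includes the linear version of the equilibrium flow problem of [12]. Price relaxation converges for all positive gains (see Prop. 1), so it is natural to ask for which gains it can be replaced by a polynomial method.

Here we answer this question. Let $\mathcal S$ be a finite set of pairs $(\alpha,\gamma)$ of positive rationals. An *$\mathcal S$-instance* is one in which every $(\alpha_e,\gamma_e)$ belongs to $\mathcal S$. We say that $\mathcal S$ obeys a *power law* with exponent $r\in[1,\infty)$ if $\gamma=\alpha^{r-1}$ for all its pairs, and with exponent $r=\infty$ if $\alpha=1$ for all its pairs. We prove the following.

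(a) If $\mathcal S$ obeys a power law, then $\mathcal S$-instances can be solved in polynomial time.

(b) If $\mathcal S$ does not, then every randomized algorithm needs $n^{\Omega(\log n)}$ oracle calls on $\mathcal S$-instances of size $n$.

(c) If no simple cycle has one of its two gains above 1 and the other below 1, then $O(A^3L)$ oracle calls suffice.

Result (b) is the main one, and it uses no complexity-theoretic assumption. For example, arcs that lose one percent of their flow have the pair $(0.99,0.99)$, which obeys the law $r=2$. Arcs taxed at one percent have the pair $(0.99,1)$, which obeys the law $r=1$. Networks containing both kinds of arc admit no polynomial algorithm in the oracle model.

For (a), we show that a power law makes relaxation a contraction in the $\ell_r$ norm. Such contractions were first solved with polynomially many evaluations [3], [13]. Recent preprints solve them in polynomial time, for even $r$ [6], for $r=1$ [21], for every fixed finite $r$ [10], and for $r=\infty$ [11]. We use [10] and [11] for (a) only. The proof of (c) adapts Clarkson's reweighting method [4]. Selective refinement of scalar functions also appears in the algorithm of Fan and Kim for ARRIVAL [9].

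Among earlier lower bounds, that of Hochbaum [15] for separable convex allocation excludes strongly polynomial algorithms, but not polynomial ones. The exponential bound of [14] concerns general continuous maps. Closest to (b) are the bound of Etessami, Papadimitriou, Rubinstein and Yannakakis [8] for order-preserving maps, which is quadratic in the number of bits, and its extension in [2]. The instances of [2], [8], [14] hide information in a function of several variables. In our problem the coupling of the variables is linear and public. Only scalar convex functions are unknown, and each can be queried on its own.

Our construction borrows four ideas:

- making each step of a binary search require another search, from [8];
- a tree of secret keys, from recursive Fourier sampling [1];
- hiding arbitrary data in a monotone function by means of complementary inputs, as for slice functions [16];
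- voting over shifted grids to neutralize rounding boundaries, as in [7].

Section 2 proves (a) and Sect. 3 proves (c). Section 4 analyzes a search problem, which Sect. 5 embeds in a network to prove (b). Section 6 states the resulting classification and its limits.

The flow gain $\gamma_P$ of a path or cycle $P$ is the product of the $\gamma_e$ over its forward arcs, divided by their product over its backward arcs. The price gain $\alpha_P$ is defined in the same way. For $e=(i,j)$ we write

$$\mathbf a_e:=\mathbf 1_i-\gamma_e\mathbf 1_j,\qquad \mathbf b_e:=\mathbf 1_i-\alpha_e\mathbf 1_j,$$

where $\mathbf 1_i$ is the $i$th unit vector. Logarithms written $\log$ have base 2.

## 2. Relaxation and power-law gains

We first express the flows as functions of the prices. Let $\phi_e$ agree with $q_e^+$ at the integer multiples of $\epsilon$ and be linear between them. It is nondecreasing, has slope at most $2^{2L+1}$, and can be evaluated with two oracle calls.

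If $k\epsilon\le t\le(k+1)\epsilon$ and $x_e=\phi_e(t)$, then $q_e^+(k\epsilon)\le x_e\le q_e^+((k+1)\epsilon)$. Hence $f_e^+(x_e)\ge k\epsilon$ and $f_e^-(x_e)\le(k+1)\epsilon$. The flows $x_e=\phi_e(\mathbf b_e^Tp)$ therefore satisfy (2) for every $p$. It remains to make every component of

$$g(p):=s-\operatorname{diag}(\sigma)p-\sum_e\mathbf a_e\,\phi_e(\mathbf b_e^Tp) \tag{3}$$

at most $\epsilon$ in absolute value. Put

$$\tau:=\frac{2^{-4L-1}}{A+1},\qquad \bar p:=(A+1)2^{3L},\qquad F(p):=p+\tau g(p).$$

**Proposition 1.** *For arbitrary positive gains, $F$ is order-preserving and maps $[-\bar p,\bar p]^N$ into itself, and $g$ has a zero. Iterating $F$ from $(-\bar p,\dots,-\bar p)$ yields an $\epsilon$-equilibrium within $2N\bar p/(\tau\epsilon)$ steps.*

*Proof.* We have $|g_i(p)+\sigma_ip_i|\le(A+1)2^{2L}\le\sigma_i\bar p$ and $\tau\sigma_i\le1$. Thus $F$ maps the box into itself, and Brouwer's theorem gives a zero of $g$.

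For any $p,p'$, there are $\lambda_e\in[0,2^{2L+1}]$ with $\phi_e(\mathbf b_e^Tp)-\phi_e(\mathbf b_e^Tp')=\lambda_e\mathbf b_e^T(p-p')$. Consequently

$$F(p)-F(p')=\frac1{A+1}\Big(E_0+\sum_eE_e\Big)(p-p'), \tag{4}$$

where $E_0:=I-(A+1)\tau\operatorname{diag}(\sigma)$ and $E_e:=I-\kappa_e\mathbf a_e\mathbf b_e^T$, with $\kappa_e:=(A+1)\tau\lambda_e\le2^{-2L}$. For $e=(i,j)$, the matrix $E_e$ is the identity except on the coordinates $i,j$, where it equals

$$\begin{pmatrix}1-\kappa_e&\kappa_e\alpha_e\\ \kappa_e\gamma_e&1-\kappa_e\alpha_e\gamma_e\end{pmatrix}. \tag{5}$$

All these matrices are nonnegative, so $F$ is order-preserving. The iterates therefore increase, which means that $g\ge0$ at each of them. While some $g_i$ exceeds $\epsilon$, the sum of the prices grows by more than $\tau\epsilon$ per step. □

This bound is exponential in $L$. Under a power law we can do better by using the following known results. They concern a map $G:[0,1]^N\to[0,1]^N$ that can be evaluated in polynomial time.

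- For each fixed $r\in[1,\infty)$, if $G$ is nonexpansive in $\ell_r$, then a point with $\|G(y)-y\|_r\le\delta$ can be found in time polynomial in $N$ and $\log(1/\delta)$ (Fan and Kim [10]).
- If $G$ is a contraction in $\ell_\infty$ with factor $\lambda<1$, then a point with $\|G(y)-y\|_\infty\le\delta$ can be found in time polynomial in $N$, $\log(1/\delta)$ and $\log(1/(1-\lambda))$ (Fearnley [11, Thm. 4.1], who attributes the method to OpenAI).

**Proposition 2.** *If $\mathcal S$ obeys a power law with exponent $r$, then for every $\mathcal S$-instance $F$ is an $\ell_r$-contraction with factor $1-\tau2^{-L}$. For fixed such $\mathcal S$, an $\epsilon$-equilibrium can be found in time polynomial in the size.*

*Proof.* Let $E$ be the matrix (5), and put $u:=(\alpha_e,1)^T$ and $w:=(\gamma_e,1)^T$. Then $Eu=u$ and $w^TE=w^T$.

If $r=\infty$, then $u=(1,1)^T$. Thus $E$ is stochastic and has $\ell_\infty$ norm 1.

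If $r<\infty$, then $w_k=u_k^{r-1}$ for $k=1,2$. For any vector $d$, Jensen's inequality with the weights $E_{kl}u_l/u_k$ gives

$$|(Ed)_k|^r\le u_k^{r-1}\sum_lE_{kl}u_l^{1-r}|d_l|^r=w_k\sum_lE_{kl}\frac{|d_l|^r}{w_l}.$$

Summing over $k$ gives $\|Ed\|_r\le\|d\|_r$. (This is the Schur test.)

In both cases every $E_e$ has norm at most 1, while $E_0$ has norm at most $1-(A+1)\tau2^{-L}$. The contraction factor follows from (4).

Now rescale $[-\bar p,\bar p]^N$ to the unit cube and apply the appropriate quoted result with $\delta=\tau\epsilon/(2\bar p)$. We obtain $p$ with $\|g(p)\|_r\le\epsilon$. □

## 3. An oracle bound for consistent gains

Call the gains of a network *consistent* if $(1-\alpha_C)(1-\gamma_C)\ge0$ for every simple cycle $C$. A power law implies consistency. The following lemma is a determinant criterion of the kind used for unique solvability of nonlinear circuits [18].

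**Lemma 1.** *If the gains are consistent and all $\lambda_e\ge0$, then $\operatorname{diag}(\sigma)+\sum_e\lambda_e\mathbf a_e\mathbf b_e^T$ is nonsingular.*

*Proof.* Let $X$ have as columns the unit vectors and the $\mathbf a_e$, and let $Y$ have the unit vectors and the $\mathbf b_e$. By the Cauchy–Binet formula, the determinant in question is a nonnegative combination of the products $\det X_J\det Y_J$, where $J$ ranges over sets of $N$ columns. The unit vectors contribute $\prod_i\sigma_i>0$. It suffices to show that no product is negative.

The matrices $X_J$ and $Y_J$ have the same sign pattern. If some row or column vanishes, the product is zero. If some row or column has exactly one nonzero entry, we expand both determinants along it, which extracts a positive factor from the product.

When neither step applies, every remaining row and column has exactly two nonzero entries. The remaining matrices then split into blocks corresponding to disjoint simple cycles. Orient such a cycle $C$, and in both matrices divide each column by its entry at the node where the traversal of that arc begins. This preserves the sign of the product. The determinants of the two blocks become $1-\gamma_C$ and $1-\alpha_C$, whose product is nonnegative. □

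Let $T$ be the least multiple of $\epsilon$ exceeding $2^L$. Each $\phi_e$ is constant on $(-\infty,-T]$ and on $[T,\infty)$. The multiples of $\epsilon$ divide $[-T,T]$ into at most $2^{2L+2}$ *cells*. Each arc keeps a weight for each cell, initially 1. We write $\Omega_e$ for the total weight kept by arc $e$.

**A round of the reweighting method**

*Step 1:* For each arc $e$ and $h=1,\dots,2A$, find the first cell at which the cumulative weight reaches $h\Omega_e/(2A)$. The endpoints of these cells, together with $\pm T$, are the *breakpoints* of $e$. Call an interval between consecutive breakpoints *long* if it contains more than one cell.

*Step 2:* Evaluate $\phi_e$ at its breakpoints. Let $\tilde\phi_e$ interpolate these values linearly and be constant beyond $\pm T$. Find a zero $p$ of (3) with each $\phi_e$ replaced by $\tilde\phi_e$, and put $t_e:=\mathbf b_e^Tp$.

*Step 3:* If no $t_e$ is interior to a long interval of $e$, return $p$. Otherwise, for each $e$ whose $t_e$ is interior to a long interval, double the weights of the cells in that interval.

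The zero in Step 2 exists by the argument of Prop. 1. It can be found without oracle calls, by enumerating the linear pieces.

**Proposition 3.** *If the gains are consistent, the method returns a zero of $g$, and hence an $\epsilon$-equilibrium, after $O(AL)$ rounds and $O(A^3L)$ oracle calls.*

*Proof.* Unless $t_e$ is interior to a long interval, we have $\tilde\phi_e(t_e)=\phi_e(t_e)$. The returned vector is therefore a zero of $g$.

Fix a zero $p^*$ of $g$ and put $t_e^*:=\mathbf b_e^Tp^*$. We claim that in every nonfinal round, some arc $e$ has $t_e^*$ in the interior of its doubled interval.

Suppose not. For each arc, either $\tilde\phi_e(t_e)=\phi_e(t_e)$, or $t_e\ne t_e^*$ and a breakpoint lies weakly between them. In both cases monotonicity gives

$$\tilde\phi_e(t_e)-\phi_e(t_e^*)=\lambda_e(t_e-t_e^*)\quad\text{for some }\lambda_e\ge0.$$

Subtracting the two systems of equations and applying Lemma 1 yields $p=p^*$. But then every doubled interval contains $t_e^*=t_e$ in its interior, a contradiction.

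For each $e$, mark a cell containing $t_e^*$, or an arbitrary cell if there is none. By the claim, the product of the $A$ marked weights at least doubles in each nonfinal round. A long interval has weight at most $\Omega_e/(2A)$, so $\prod_e\Omega_e$ grows by a factor of at most $(1+1/(2A))^A\le\exp(1/2)$. After $R$ nonfinal rounds,

$$2^R\le2^{(2L+2)A}\exp(R/2).$$

Thus $R=O(AL)$. Each round makes at most $A(4A+2)$ oracle calls. □

## 4. A nested search problem

Fix an integer $D\ge7$ and set

$$m:=2^D,\qquad M:=4^m,\qquad W:=32M.$$

Define sets of integer *addresses* by $I_D:=\{0\}$ and

$$I_{k-1}:=\{Wa+d\mid a\in I_k,\ d\in\mathbb Z,\ 0<|d|<W/2\},\qquad k=D,\dots,1.$$

By induction, $|a|<W^{D-k}$ for $a\in I_k$. The pairs $(k,a)$ with $a\in I_k$ are the vertices of a tree. Its root is $(D,0)$, and $(k-1,Wa+d)$ is a child of $(k,a)$.

Each vertex has a *key* $\theta_k(a)$. The keys at level 0 are zero. All other keys are independent and uniform on $\{8,16,\dots,8M\}$. Each vertex other than the root also has a *hint*, which depends only on the key of its parent:

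$$\beta_{k-1}(Wa+d):=\begin{cases}+1&\text{if }d<\operatorname{sign}(d)\,\theta_k(a),\\-1&\text{otherwise.}\end{cases} \tag{6}$$

A *guess* names a vertex and a number. If the number is not the key of the vertex, the answer is "no". Otherwise the vertex is *opened*, and the answer is "yes" together with its hint, if it has one. A key can thus be found by binary search, but each comparison requires a key from the level below.

**Lemma 2.** *A randomized algorithm making at most $m^D$ guesses opens the root with probability at most $2^{-30}$.*

*Proof.* Put $Q:=m^D$. By conditioning on its random choices, we may assume that the algorithm is deterministic.

Call a vertex of positive level *premature* if it is opened while fewer than $m$ of its children have been opened. If the root is opened and no vertex is premature, then at least $m^D$ vertices of level 0 are also opened. This takes more than $Q$ guesses. It is therefore enough to bound the probability that some vertex is premature.

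Fix a vertex $v$ of positive level and all keys other than its own. Say that $v$ is *touched* if some guess names $v$ or a child of $v$. Before the first such guess, no answer depends on the key of $v$. Whether $v$ is touched is thus determined by the fixed keys.

Until $v$ or its $m$th child is opened, all guesses at $v$ are answered "no". The other answers depend on the key of $v$ only through the hints of at most $m-1$ children. For each of the $2^{m-1}$ strings of $m-1$ signs, simulate the algorithm as follows:

- answer "no" to every guess at $v$;
- supply the signs in order as the hints of newly opened children of $v$;
- stop when an $m$th child is opened, or after $Q$ guesses.

If $v$ is premature, its key is among the numbers guessed in one of these simulations. At most $2^{m-1}Q$ of the $M$ possible keys have this property. Hence

$$\Pr(v\text{ is premature})\le\Pr(v\text{ is touched})\,\frac{2^{m-1}Q}{M}.$$

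At most $2Q$ vertices are touched in any run. Summing over $v$ gives the bound $2^mQ^2/M=2^{2D^2-2^D}\le2^{-30}$. □

## 5. A lower bound for all other gains

We encode the search problem in three stages: as a system of equations, as a network with two large or small gains, and finally as an $\mathcal S$-instance. Put

$$U:=W^{D+2},\qquad \eta:=\frac1{100W}.$$

We use four nondecreasing, continuous, piecewise linear functions. In their definitions $j$ ranges over the integers.

- $\rho(t)=j$ for $|t-j|\le1/3$, and $\rho$ is linear between these intervals.
- $\pi(t)=j+(t-2Wj)$ for $|t-2Wj|\le1/2$, and $\pi$ is constant between these intervals.
- $\chi(t)$ is $12t$ truncated to $[-1,1]$.
- $\omega(t)=0$ for $|t|\le4M$, $\omega(t)=4\operatorname{sign}(t)$ for $|t|\ge4M+1$, and $\omega$ is linear in between.

Let $\Delta$ be the piecewise linear function with vertices $(0,1)$, $(\pm3/2,-1/2)$ and $(\pm3,0)$ that vanishes outside $[-3,3]$. It is 1-Lipschitz and has integral zero. For $k=0,\dots,D-1$, define

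$$\psi_k(t):=t+\sum_{a\in I_k}\beta_k(a)\,\Delta\big(t-Wa-\theta_k(a)\big). \tag{7}$$

The *centers* $Wa+\theta_k(a)$ are distinct multiples of 8, so the summands have disjoint supports. Thus $\psi_k$ is nondecreasing and 2-Lipschitz. These are the only functions in the construction that depend on the keys.

A *module* has a level $k$, a sign $\pm$, an input variable $y$ and an output variable $z$. A module of level 0, of either sign, consists of the equation $z=Wy$.

A module of level $k\ge1$ has variables $u,w$ and, for each $c\in\{-1/3,0,1/3\}$, variables $y_c,\zeta_c,v_c$. For each $c$ it also contains two modules of level $k-1$, one of each sign. They have the common input $y_c$ and the outputs $z_c^+,z_c^-$. The remaining equations are

$$\begin{aligned}
w&=Wy\pm4(M+1), & y_c&=\rho(u-c),\\
\zeta_c&=\psi_{k-1}(z_c^+)+z_c^-, & v_c&=\pi(\zeta_c)+c,\\
z&=8\rho(u/8),
\end{aligned} \tag{8}$$

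and

$$\omega(w-u)+\sum_c\chi(v_c-u)-\frac{u}{2U}=0. \tag{9}$$

The full system consists of one module of level $D$ and sign $+$, together with the equation $y=0$ for its input. It has $O(6^D)$ variables.

We call every equation other than (9) *explicit*. Its right-hand side is a sum of at most two *terms*, each a nondecreasing $W$-Lipschitz function of one variable, with any additive constant included in the term. We truncate each term to $[-U,U]$. The truncation is inactive at all the values computed in the next proof.

The variable $u$ is a trial value in a binary search. Its two submodules compute the next key with opposite signs. That key exposes a hint in $\psi_{k-1}$ and then cancels from $\zeta_c$, so $v_c$ pulls $u$ in the direction of the hint. Rounding can fail for one of the three values of $c$, but the other two outvote it.

**Lemma 3.** *Suppose that all the equations hold with error at most $\eta$. If a module of level $k$ and sign $\pm$ has $|y-a|\le\eta$ for some $a\in I_k$, then*

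$$\big|z-(Wa\pm\theta_k(a))\big|\le1/50.$$

*In particular, the output of the full system is within $1/50$ of $\theta_D(0)$.*

*Proof.* For $k=0$ the error is at most $(W+1)\eta\le1/50$. Let $k\ge1$, assume the statement for $k-1$, and put $z^*:=Wa\pm\theta_k(a)$. The equation for $w$ gives

$$\big|w-(Wa\pm4(M+1))\big|\le1/50. \tag{10}$$

Since $8\le\theta_k(a)\le8M$, we have $|w-z^*|\le4M$, and hence $\omega(w-z^*)=0$.

We claim that $|u-z^*|<2$. Suppose that $u\le z^*-2$. Then $w-u\ge-4M$ and $\omega(w-u)\ge0$. We show that

$$\omega(w-u)+\sum_c\chi(v_c-u)\ge1. \tag{11}$$

If $w-u\ge4M+1$, the left side is at least $4-3=1$. We may therefore assume $|w-u|<4M+1$.

The three sets of real numbers $u$ for which $u-c$ is farther than $1/3$ from the integers are pairwise disjoint. So for at least two values of $c$ there is an integer $a'$ with $|u-c-a'|\le1/3$. Fix such $c$ and $a'$.

Since $|a'-u|\le2/3$, (10) gives $a'=Wa+d$, where $d$ has the sign of the module and $2<|d|<8M+6\le W/2$. Thus $a'\in I_{k-1}$. Moreover $a'<z^*$, so $\beta_{k-1}(a')=+1$ by (6).

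We have $|y_c-a'|\le\eta$. By induction, $z_c^+$ is within $1/50$ of $Wa'+\theta_{k-1}(a')$, and $z_c^-$ is within $1/50$ of $Wa'-\theta_{k-1}(a')$. It follows from (7) and (8) that

$$\big|\zeta_c-\big(2Wa'+\beta_{k-1}(a')\big)\big|\le\frac3{50}+\eta<\frac12.$$

Hence $\pi(\zeta_c)=a'+\beta_{k-1}(a')/2=a'+1/2$, and

$$v_c-u\ge\frac12-\frac13-\eta\ge\frac1{12}.$$

Therefore $\chi(v_c-u)=1$. This holds for two values of $c$, and the third term is at least $-1$, which proves (11).

Since $-u/(2U)\ge-|z^*|/(2U)\ge-1/2$, the left side of (9) is at least $1/2>\eta$, a contradiction.

If instead $u\ge z^*+2$, the same argument applies with the inequalities reversed. Now $\omega(w-u)\le0$. Either $\omega(w-u)=-4$, or two values of $c$ have $a'>z^*$, hint $-1$ and $\chi(v_c-u)=-1$. In both cases the left side of (9) is at most $-1/2$, again a contradiction.

Thus $u/8$ is within $1/4$ of the integer $z^*/8$. Consequently $8\rho(u/8)=z^*$ and $|z-z^*|\le\eta$. □

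We next realize the system by a network. Let $\phi$ be continuous, nondecreasing, and constant on each side of a bounded interval. We say that an arc has *law* $\phi$ if its cost is the conjugate of a primitive of $\phi$. For such an arc $e=(i,j)$, condition (2) says that

$$x_e=\phi(t)\quad\text{for some $t$ with }|t-(p_i-\alpha_ep_j)|\le\epsilon. \tag{12}$$

**Lemma 4.** *Let $0<\alpha_*\le U^{-4}$ and $\gamma_*\ge U^4$. For each choice of the keys, there is an instance with the following properties.*

*(i) It has $O(6^D)$ nodes and arcs, gain pairs $(1,1)$ and $(\alpha_*,\gamma_*)$, and precision $O(\log(\gamma_*/\alpha_*))$. Its explicit data do not depend on the keys.*

*(ii) In every $\epsilon$-equilibrium, the price of a designated node is within $1/50$ of $\theta_D(0)$.*

*(iii) Every oracle call can be answered with at most one guess.*

*Proof.* Put $\epsilon:=U^{-4}$ and $H:=1000W$. Create one node for each variable, with supply zero.

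A node $j$ defined by an explicit equation has elasticity $H$. For each term $\phi(p_i)$ of that equation, create an arc $(i,j)$ with gains $(\alpha_*,\gamma_*)$ and law $(H/\gamma_*)\phi$.

A node $u$ has elasticity $1/(2U)$. Create an arc $(w,u)$ with law $\omega$ and three arcs $(v_c,u)$ with law $\chi$, all with gains $(1,1)$.

Every law is bounded by 4 and is constant on each side of $[-U^2,U^2]$. This proves (i).

For (ii), consider an $\epsilon$-equilibrium. An arc with gains $(\alpha_*,\gamma_*)$ carries a flow of absolute value at most $HU^{-3}\le1$. An explicit node has either at most two outgoing arcs of this kind, or a single outgoing arc with unit gains. Its total outflow is therefore at most 4 in absolute value. A node $u$ has four outgoing arcs, all with gains $(\alpha_*,\gamma_*)$.

By (1) and (12), an explicit node $j$ satisfies

$$\Big|p_j-\sum\phi(t)\Big|\le5/H,$$

where the sum is over its terms. The argument of the term belonging to node $i$ satisfies $|t-p_i|\le\alpha_*|p_j|+\epsilon$. In particular $|p_j|\le3U$, and the explicit equation holds with error at most

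$$5/H+2W(3U+1)U^{-4}\le\eta.$$

Similarly, (1) and (12) show that (9) holds with error at most

$$\epsilon+4HU^{-3}+(4+3\cdot12)\epsilon\le\eta.$$

Lemma 3 now gives (ii).

For (iii), the only laws that depend on the keys are known multiples of the truncated functions $\psi_k$. After a known rescaling, a call asks about a primitive $\Psi$ of such a function, or about its conjugate $\Psi^*$. The intervals of radius 3 about the centers lie well inside $(-U,U)$.

Since $\Delta$ has integral zero, we can normalize $\Psi$ so that $\Psi(t)=t^2/2$ at every point of $[-U,U]$ outside these intervals. The function $\psi_k$ maps each of the intervals onto itself and is the identity elsewhere. Thus $\Psi^*(t)=t^2/2$ at the same points. Beyond $\pm U$, neither $\Psi$ nor $\Psi^*$ depends on the keys.

The values and derivatives of either function at a point are therefore determined by two facts: whether the nearest multiple of 8 is a center and, if it is, the corresponding hint. That multiple has at most one representation $Wa+\theta$ with $a\in I_k$ and $\theta$ a possible key of level $k$. So one guess supplies both facts.

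Finally, a call at $\xi$ asks about $\Psi$ at $\xi$ and about $\Psi^*$ at $\gamma_*\xi/H$. If $|\xi|\le1$, the first answer is independent of the keys, since every center has absolute value at least 8. If $|\xi|>1$, then $|\gamma_*\xi/H|>U$, so the second answer is independent of the keys. One guess suffices in both cases. □

It remains to obtain the required gains from $\mathcal S$. Pairs are multiplied and inverted componentwise.

**Lemma 5.** *If $\mathcal S$ obeys no power law, then some finite product $(\alpha_0,\gamma_0)$ of pairs of $\mathcal S$ and their inverses satisfies $\alpha_0<1<\gamma_0$.*

*Proof.* Consider the vectors $(\log\alpha,\log\gamma)$ for $(\alpha,\gamma)\in\mathcal S$. If they span the plane, two of them generate a lattice of rank two, and such a lattice meets every open quadrant.

Otherwise they lie on a line through the origin. Since there is no power law, some vector is nonzero and the line has finite negative slope. That vector or its negative has the required signs. □

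**Lemma 6.** *Consider an instance of precision $L$ in which every gain pair is a product of between 1 and $K$ pairs of $\mathcal S$ and their inverses. It can be transformed into an $\mathcal S$-instance with at most $N+KA$ nodes, at most $KA$ arcs, and precision $O(L+K+\log A)$, where the constant depends on $\mathcal S$.*

*The prices that any solution of the new instance assigns to the old nodes are those of an $\epsilon$-equilibrium of the old instance. Each new cost is either known, or is an old cost with its argument and value rescaled by known factors.*

*Proof.* Replace each arc $e=(i,j)$ by a path $i=i_0,i_1,\dots,i_k=j$, where $k\le K$. Use a forward arc for each factor from $\mathcal S$ and a backward arc for each inverse factor. Let $\alpha_{(h)}$ and $\gamma_{(h)}$ be the gains of the first $h$ arcs of this path.

Define the scaled price $\tilde p_h:=\alpha_{(h)}p_{i_h}$. Let $\tilde x_h$ be the signed amount of flow that the $h$th arc withdraws from $i_{h-1}$, divided by $\gamma_{(h-1)}$. In either orientation, the arc delivers $\gamma_{(h)}\tilde x_h$ to $i_h$. Moreover, $\tilde x_h$ is a multiple of the flow of the arc, and $\tilde p_{h-1}-\tilde p_h$ is a multiple of the price difference in (2). The two multipliers have the same sign.

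We may therefore prescribe convex costs in the scaled variables. All scale factors have absolute values in $[1/C,C]$ for some $C=2^{O(K)}$.

Put $B:=2^L$. In the scaled variables, give the first arc the cost $f_e$, and give the other arcs zero cost on $[-B-1,B+1]$. Give each new node supply zero and elasticity $\sigma'$, and let the new tolerance be $\epsilon'\le1$.

Whatever the values of $\sigma'$ and $\epsilon'$, the capacities and (1) bound the prices of the old nodes. This gives a known number $R=2^{O(L)}A$ such that $|\tilde p_k|\le R$ on every path. Choose

$$\delta:=\frac{\epsilon}{4KA2^L},\qquad \epsilon':=\frac\delta C,\qquad \sigma':=\frac{\delta}{C^2(R+1)}.$$

Consider an $\epsilon'$-equilibrium of the new instance. For $h\ge2$, condition (2) gives

$$\tilde p_{h-1}-\tilde p_h>\delta\ \Rightarrow\ \tilde x_h=B+1,\qquad \tilde p_{h-1}-\tilde p_h<-\delta\ \Rightarrow\ \tilde x_h=-B-1. \tag{13}$$

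For $1\le h<k$, the surplus condition gives

$$|\tilde x_h-\tilde x_{h+1}-\mu_h\tilde p_h|\le\delta,\qquad\text{where }0<\mu_h\le\delta/(R+1). \tag{14}$$

We claim that $|\tilde p_{h-1}-\tilde p_h|\le\delta$ for all $h\ge2$. Otherwise take the largest $h$ for which this fails. By symmetry, assume that the difference is positive. Then $\tilde x_h=B+1$ and $\tilde p_{h-1}\ge-R-(k-h)\delta$. We show successively for $l=h-1,\dots,1$ that

$$\tilde p_l\ge-R-(k-l)\delta,\qquad \tilde x_l\ge B+1-2(h-l)\delta>B.$$

The price bound at $l$ implies $\tilde p_l\ge-R-1$, so (14) gives $\tilde x_l\ge\tilde x_{l+1}-2\delta$, and hence the flow bound at $l$. If $l\ge2$, the flow bound and (13) give the price bound at $l-1$. We reach $\tilde x_1>B$, which is outside the domain of $f_e$. This proves the claim.

It follows that $|\tilde p_h-\tilde p_k|\le K\delta$ for $h\ge1$. Then (14) gives $|\tilde x_1-\tilde x_k|\le2K\delta$.

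Put $x_e:=\tilde x_1$. Since $\tilde p_0=p_i$ and $\tilde p_k=\alpha_ep_j$, the old arc satisfies $(K+1)\delta$-CS, and hence $\epsilon$-CS. Each old node has surplus at most $\epsilon'+2K\delta A2^L\le\epsilon$ in absolute value. □

**Proposition 4.** *Suppose that $\mathcal S$ obeys no power law. For every sufficiently large $n$ there is a probability distribution on $\mathcal S$-instances of size at most $n$ with the following property. Every randomized algorithm making at most $n^{(\log n)/20}$ oracle calls finds an $\epsilon$-equilibrium with probability at most $2^{-30}$.*

*Proof.* Let $D:=\lfloor(\log n)/4\rfloor$ and choose the keys at random. We have $\log U=O(D2^D)$.

By Lemma 5, a power $(\alpha_*,\gamma_*)$ of $(\alpha_0,\gamma_0)$ with exponent $O(\log U)$ satisfies the hypothesis of Lemma 4. The pair $(1,1)$ is the product of any pair of $\mathcal S$ and its inverse. Apply Lemma 4, and then Lemma 6 with $K=O(D2^D)$.

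The resulting $\mathcal S$-instance has $O(D12^D)$ nodes and arcs and precision $O(D2^D)$. Its size is at most $16^D\le n$ when $n$ is large. Its explicit data do not depend on the keys.

An oracle call to this instance asks about an old cost at one point and about its conjugate at another. By Lemma 4(iii), it can be answered with two guesses. By Lemma 4(ii) and Lemma 6, a solution reveals $\theta_D(0)$, so one further guess opens the root. For large $n$,

$$2n^{(\log n)/20}+1\le2^{D^2}=m^D.$$

Lemma 2 completes the proof. □

## 6. The classification

Combining Props. 2 and 4, we obtain the following.

**Proposition 5.** *Let $\mathcal S$ be a finite set of pairs of positive rationals. In the oracle model of Sect. 1, the following statements are equivalent.*

*(i) $\mathcal S$ obeys a power law.*

*(ii) A deterministic algorithm solves all $\mathcal S$-instances in polynomial time.*

*(iii) A randomized algorithm with unlimited computation solves each $\mathcal S$-instance with probability at least $1/2$, using $n^{o(\log n)}$ oracle calls on instances of size $n$.*

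The equivalence of (i) and (iii) does not depend on [10] or [11], since Prop. 3 can replace Prop. 2 in its proof. For any loss rate $l$ and tax rate $t$ in $(0,1)$, the set $\{(1-l,1-l),(1-t,1)\}$ obeys no power law. On networks with these two kinds of arc, relaxation converges by Prop. 1, but no scaling rule or other use of the oracle can make it polynomial in the size.

The results have the following limits. The hard costs are piecewise quadratic with exponentially many pieces, so Prop. 4 makes no claim about explicitly given linear or quadratic costs. The hard networks contain paths whose gains are exponential in their length, so it does not exclude bounds that are polynomial in the path gains themselves, like the bound of [19]. We have not proved an upper bound matching Prop. 4. Finally, for consistent gains that obey no power law, Prop. 3 bounds the number of oracle calls but not the running time.
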